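# The Local Linear Paradox in Change Point Estimation for Nonparametric Regression under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Li and Zhang observed that a CUSUM estimator of a change in a regression function becomes far worse when its Nadaraya–Watson fits are replaced by local linear fits. They called this the local linear paradox. We determine its cause and its exact size for geometrically $\beta$-mixing regressors in any dimension $d$. On a fixed grid and for an off-centre change, the two estimators are equal with probability tending to one. Without trimming, however, their mean absolute errors differ by a factor of order $\sqrt{nh^d}$. A local linear fit to exactly $d+1$ points has a Cauchy-type tail, which occasionally sends the maximizer to an end of the sample. We find the probability of this event with its constant, and a necessary and sufficient amount of trimming to remove its effect. On grids that fill a region, the untrimmed local linear estimator is consistent if and only if $nh^{2d}\to\infty$. With the usual bandwidth $h\asymp n^{-1/(d+4)}$, this means $d\le3$. The Nadaraya–Watson version, and every version with a fixed ridge, is strongly consistent in all dimensions.

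**Mathematics Subject Classification:** Primary 62G08; Secondary 62G20, 62M10, 60G70.

## 1 Introduction

A structural change in a regression function can be dated by splitting the sample at each time, smoothing the two parts, and choosing the split at which the two curves differ most. This requires a smoother. For curve estimation, the local linear smoother is usually preferred to the Nadaraya–Watson (N-W) smoother, because it has the same asymptotic variance and a better-behaved bias. One would expect it to date a change at least as well.

Several kernel methods for dating a change have been studied. Delgado and Hidalgo (2000) compared one-sided fits. Wang (2008) used the largest difference of two N-W fits under long memory. Yang, Li and Zhang (2019) used the sum of squared differences on a grid. They proved strong consistency under strong mixing when a fixed fraction of each end of the sample is excluded from the search. Mohr and Selk (2019) obtained the rate $n^{-1}$ for the change fraction from a marked empirical process of N-W residuals.

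Yang, Li and Zhang also tried local linear fits. In one of their experiments with $n=1000$, the mean absolute error rose from 2.3 to 160.1. They suspected that local linear fits make the criterion flat near the change. To our knowledge, the phenomenon has not been analysed. We ask when it occurs, how large it is, and what is needed to remove it.

Two earlier findings are close to our answer. Seifert and Gasser (1996) showed that local polynomial fits with compactly supported kernels have infinite unconditional variance, and proposed ridging; see also Cheng, Hall and Titterington (1997) and Deng, Chu and Cheng (2001). In curve estimation this is a finite-sample defect, since sparse windows disappear as $n$ grows. A scan over all split points meets sparse windows at every sample size. Separately, least squares break dates in linear models pile up at the ends of the sample when the break is small (see Baek 2018). The effect studied here is different: it occurs for a change of fixed size, and it can destroy consistency.

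We work with the model
$$
Y_t=\begin{cases}\varphi_1(X_t)+\epsilon_t,&1\le t\le k,\\ \varphi_2(X_t)+\epsilon_t,&k<t\le n,\end{cases}\qquad X_t\in\mathbb R^d,\quad k=\lfloor\theta n\rfloor,\quad 0<\theta<1. \tag{1.1}
$$

Our contributions are as follows. First, we find the exact asymptotic probability that the local linear estimator falls at an end of the sample. Second, we show that the two criteria have the same expansion near the change, so flatness is not the cause. Together these results give all moments of the error and a sharp trimming threshold. Third, for grids that fill a region, we find the exact bandwidth condition for consistency.

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses tuning and compares the theory with the published simulations. Section 5 concludes. All proofs are in the appendix.

We use the following notation.

1. $c$ and $C$ are positive constants that may change from line to line, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$.
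2. $\mathbb B$ is the open unit ball of $\mathbb R^d$, and $v_d$ is its volume.
3. For the bandwidth $h=h_n$, we put $N=nh^d$, $\ell=\log^2n$ and $T_n=\lfloor\ell^4h^{-d}\rfloor$.
4. A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-A})$ for every $A$.

## 2 Preliminary and methodology

Fix $\rho\in[0,\infty]$. Let $\widehat\varphi^{\rho}_{s,u}(x)$ be the intercept $a$ of the minimizer of
$$
\sum_{t=s}^uK\Big(\frac{X_t-x}h\Big)\Big(Y_t-a-b^\top\frac{X_t-x}h\Big)^2+\rho|b|^2 .
$$
Thus $\rho=0$ gives the local linear fit, and $0<\rho<\infty$ gives a ridged fit. The value $\rho=\infty$ forces $b=0$ and gives the N-W fit. If the minimizer is not unique, we set the fit to zero.

For grid points $x_1,\dots,x_m$, define
$$
D_i(t)=\widehat\varphi^\rho_{1,t}(x_i)-\widehat\varphi^\rho_{t+1,n}(x_i),\qquad
W_\rho(t)=\frac{t(n-t)}{n^2}\sum_{i=1}^mD_i(t)^2 .
$$
Let $\widehat k_\rho$ be the smallest maximizer of $W_\rho$ on $\Delta_n\le t\le n-\Delta_n$, where the integer $\Delta_n$ is the trimming. Define $\widehat k^{\sup}_\rho$ in the same way from
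$$W^{\sup}_\rho(t)=\frac{t(n-t)}{n^2}\max_i|D_i(t)|.$$
The methods "nwss", "llss", "nwsup" and "llsup" of Yang, Li and Zhang are $\widehat k_\infty$, $\widehat k_0$, $\widehat k_\infty^{\sup}$ and $\widehat k_0^{\sup}$, respectively.

We call $B_i=x_i+h\mathbb B$ the $i$th *window*. A time $t$ with $X_t\in B_i$ is a *visit* to it. Put
$$
p_i={\sf P}(X_1\in B_i),\quad \delta_i=\varphi_1(x_i)-\varphi_2(x_i),\quad S_n=\theta(1-\theta)\sum_i\delta_i^2,\quad S_n^{\sup}=\theta(1-\theta)\max_i|\delta_i| .
$$
An estimator *escapes to the left* if it is at most $T_n$. It *escapes to the right* if it is at least $n-T_n$.

## 3 Asymptotics

The following assumptions hold throughout.

**Assumption 1.** The process $\{X_t\}$ is strictly stationary and $\beta$-mixing, with $\beta(g)\le Ce^{-cg}$. For each $j$, the vectors $(X_{t_1},\dots,X_{t_j})$, $t_1<\dots<t_j$, have densities bounded by a constant $C_j$.

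**Assumption 2.** The errors are i.i.d., nondegenerate and independent of $\{X_t\}$, with ${\sf E}\epsilon_1=0$ and ${\sf E}e^{c|\epsilon_1|}<\infty$.

**Assumption 3.** The kernel $K$ is a bounded symmetric density that vanishes outside $\mathbb B$. On $\mathbb B$, it satisfies $K(u)\ge c(1-|u|)^C$.

**Assumption 4.** We have $h\asymp n^{-\omega}$ with $0<\omega<1/d$. Also $\Delta_n\ge1$ and $\limsup\Delta_n/n<\min(\theta,1-\theta)$.

**Assumption 5.** The grid lies in a fixed compact cube $\mathcal X$. In a neighbourhood of $\mathcal X$, the functions $\varphi_1,\varphi_2$ are continuous, and the density $f$ of $X_1$ is continuous and positive. The grid may depend on $n$, with $m\le n^C$ and $\sum_i\delta_i^2\ge cm$.

Assumption 1 covers causal, invertible Gaussian ARMA processes. They are geometrically $\beta$-mixing (Mokkadem 1988), and the eigenvalues of their covariance matrices are bounded away from zero. Assumption 3 covers the Epanechnikov kernel. The assumptions imply $p_i\sim v_df(x_i)h^d$ and $T_n=o(n)$.

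We first show that an escape is the only way to make a large error, and that it requires $\rho=0$.

**Theorem 1.** *Let $\eta>0$.*

*(i) If $\rho>0$, then ${\sf P}(|\widehat k_\rho-k|>\eta n)$ is negligible. In particular, $\widehat k_\rho/n\to\theta$ almost surely, even if $\Delta_n=1$.*

*(ii) The probability that $|\widehat k_0-k|>\eta n$ and $\widehat k_0$ does not escape is negligible.*

*Both statements also hold for $\widehat k^{\sup}_\rho$.*

To describe escapes, let $U_1,U_2,\dots$ be uniform on $\mathbb B$ and let $e_1,e_2,\dots$ be copies of $\epsilon_1$, all independent. Let $H$ be the hyperplane through $U_1,\dots,U_d$. Let $L$ be the affine function on $H$ with $L(U_l)=e_l$ for $l\le d$. Define
$$
\kappa=\frac2{v_d}{\sf E}\Big[\operatorname{dist}(0,H)\int_{H\cap\mathbb B}|e_{d+1}-L(y)|\,dy\Big],\qquad
\Psi_\gamma(a)=\int_a^\infty\frac{s^{d+1+\gamma}e^{-s}}{(d+1)!}\,ds .
$$
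Lemma 1 shows that $0<\kappa<\infty$. For $d=1$, the set $H$ is a point, $dy$ is counting measure, and $\kappa=\frac12{\sf E}|e_1-e_2|$. Finally, put
$$
\pi_n=\frac\kappa{\sqrt{S_n}}\sum_{i=1}^m\frac{\Psi_{1/2}(p_i\Delta_n)}{\sqrt{np_i}},\qquad
\pi_n^{\sup}=\frac\kappa{S_n^{\sup}}\sum_{i=1}^m\frac{\Psi_1(p_i\Delta_n)}{np_i}. \tag{3.1}
$$

**Theorem 2.** *Suppose that the windows are disjoint.*

*(i) If $\pi_n\to0$, then for every $A$, both ${\sf P}(\widehat k_0\le T_n)$ and ${\sf P}(\widehat k_0\ge n-T_n)$ equal $(1+o(1))\pi_n+O(n^{-A})$.*

*(ii) If $\pi_n\to\infty$, then $\widehat k_0$ escapes with probability tending to one.*

*(iii) $\widehat k_0/n\to\theta$ in probability if and only if $\pi_n\to0$.*

*The same statements hold for $\widehat k_0^{\sup}$, with $\pi_n^{\sup}$ in place of $\pi_n$.*

Formula (3.1) has a simple reading. Until its $(d+2)$th visit, a window holds at most $d+1$ points. The affine function through $d+1$ points exceeds $z$ in absolute value at $x_i$ with probability about $\kappa/z$. This happens at a time $t\asymp h^{-d}$, where the CUSUM weight has order $1/N$. A fit of order $\sqrt{NS_n}$ therefore beats the true peak.

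Now let the grid be fixed, so that the windows are eventually disjoint. Let $\{(s_j,i_j,u_j,e_j)\}$ be a Poisson process on $\mathbb R\times\{1,\dots,m\}\times\mathbb B\times\mathbb R$ with intensity $f(x_i)\,ds\,du\,{\sf P}(\epsilon_1\in de)$. Put
$$
\zeta^+(i,u,e)=\frac{2\delta_iK(u)}{f(x_i)}\{e-(1-\theta)\delta_i\},\qquad
\zeta^-(i,u,e)=-\frac{2\delta_iK(u)}{f(x_i)}\{e+\theta\delta_i\},
$$
$$
\mathcal L(s)=(1-2\theta)s\sum_i\delta_i^2+\sum_{0<s_j\le s}\zeta^+(i_j,u_j,e_j)+\sum_{s<s_j\le0}\zeta^-(i_j,u_j,e_j).
$$
For $\theta\ne1/2$, the function $\max\{\mathcal L(s-),\mathcal L(s)\}$ almost surely has a unique maximizer $V$, and $V\neq0$. This is checked in the proof.

**Theorem 3.** *Let the grid be fixed, and let $r>0$ and $\rho\in(0,\infty]$.*

*(i) If $\theta\ne1/2$, then ${\sf P}(\widehat k_0=\widehat k_\rho)\to1$, and $h^d(\widehat k_\rho-k)\to V$ in distribution.*

*(ii) For every $\theta$,*
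$$
{\sf E}|\widehat k_\rho-k|^r=O(h^{-dr}),\qquad
{\sf E}|\widehat k_0-k|^r=O(h^{-dr})+\{\theta^r+(1-\theta)^r+o(1)\}\,n^r\pi_n .
$$
*If $\theta\neq1/2$, both $O(h^{-dr})$ terms equal $({\sf E}|V|^r+o(1))h^{-dr}$. Moreover, for every $\theta$,*
$${\sf E}(\widehat k_0-k)=O(h^{-d})+\{1-2\theta+o(1)\}n\pi_n.$$

*(iii) Let $r>1/2$. Then ${\sf E}|\widehat k_0-k|^r=O(h^{-dr})$ if and only if*
$$
\Delta_n\min_ip_i-\Big(r-\frac12\Big)\log N-\Big(d+\frac32\Big)\log\log N \tag{3.2}
$$
*is bounded below. If $\theta\ne1/2$, then ${\sf E}|\widehat k_0-k|^r\sim{\sf E}|\widehat k_\infty-k|^r$ if and only if (3.2) tends to $+\infty$.*

*(iv) Suppose that $\Delta_n=O(h^{-d})$ and that all samples come from one sequence $\{X_t,\epsilon_t\}_{t\ge1}$. Then $\widehat k_0/n\to\theta$ in probability, but almost surely $\widehat k_0$ escapes for infinitely many $n$.*

Parts (i) and (ii) are the precise form of the paradox. If $\Delta_n=O(h^{-d})$ and $\theta\neq1/2$, the two methods return the same integer with probability tending to one, and yet
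$$
\frac{{\sf E}|\widehat k_0-k|}{{\sf E}|\widehat k_\infty-k|}\asymp\sqrt{nh^d}.
$$
For $d=1$ and normal errors with variance $\sigma^2$, we have $\kappa=\sigma/\sqrt\pi$ and $\Psi_{1/2}(0)=15\sqrt\pi/16$. If $h\Delta_n\to0$, then for every admissible kernel and dependence structure,
$$
{\sf E}|\widehat k_0-k|\sim\frac{15\sigma}{16}\sqrt{\frac n{2hS_n}}\ \sum_{i=1}^m\frac1{\sqrt{f(x_i)}} .
$$

A fixed grid uses a vanishing fraction of the data, so it is natural to let the grid fill $\mathcal X$. In (3.1), however, the sum grows like $m$ while $\sqrt{S_n}$ grows only like $\sqrt m$. The next theorem gives the consequence. It allows overlapping windows.

**Theorem 4.** *Let the grid be $\mathcal X\cap b_n\mathbb Z^d$ with $n^{-C}\le b_n\le Ch$, and let $\Delta_n=O(h^{-d})$. Then $\widehat k_0/n\to\theta$ in probability if and only if $nh^{2d}\to\infty$. If $nh^{2d}\to0$, then $\widehat k_0$ escapes with probability tending to one.*

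For $h\asymp n^{-1/(d+4)}$, we have $nh^{2d}\asymp n^{(4-d)/(d+4)}$. The local linear estimator is then consistent for $d\le3$ and inconsistent for $d=4$. For $d\ge5$, it fails with probability tending to one, however large the fixed change is. By Theorem 1, the N-W estimator is strongly consistent in all these cases.

## 4 Practicalities and published simulations

### 4.1 Selection of trimming and ridge

By (3.2), trimming should be measured by the expected number of visits to the sparsest window. On a fixed grid, this number must be about $\frac12\log N$ to control the mean absolute error, and about $\frac32\log N$ to control the mean squared error.

Proportional trimming, which Yang, Li and Zhang use in their theory, eventually meets this requirement. The paradox is then asymptotically absent. A ridge is a simpler remedy: any fixed $\rho>0$ works, with no trimming and no knowledge of $f$.

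### 4.2 The ARMA experiment

For $\Delta_n=O(h^{-d})$, Theorem 3(ii) gives two limits that depend only on $\theta$:
$$
r_1=\frac{{\sf E}(\widehat k_0-k)}{{\sf E}|\widehat k_0-k|}\to1-2\theta,\qquad
r_2=\frac{{\sf E}(\widehat k_0-k)^2}{n\,{\sf E}|\widehat k_0-k|}\to\theta^2+(1-\theta)^2 .
$$
We computed these ratios from all the "llss" entries with $n=1000$ in Table 2 of Yang, Li and Zhang. No new simulation was run.

| Their model | $r_1$, $\theta=0.4$ | $r_2$, $\theta=0.4$ | $r_1$, $\theta=0.2$ | $r_2$, $\theta=0.2$ |
|---|---|---|---|---|
| (4.1) | 0.26 | 0.51 | 0.65 | 0.67 |
| (4.2), shift 0.5 | 0.23 | 0.51 | 0.61 | 0.66 |
| (4.2), shift 0.3 | 0.21 | 0.51 | 0.61 | 0.67 |
| **Predicted limit** | **0.20** | **0.52** | **0.60** | **0.68** |

For "nwss", all six values of $r_2$ are below 0.08.

The theory also suggests why the supremum can beat the sum of squares for local linear fits. On a fixed grid with little trimming, $\pi_n^{\sup}\asymp N^{-1}$ while $\pi_n\asymp N^{-1/2}$. In their model (4.1) with $\theta=0.4$, as $n$ goes from 200 to 1000, the mean absolute error grows from 44 to 68 for "llsup" and from 52 to 160 for "llss".

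Their experiment uses $h=1$, overlapping windows and an unreported trimming, so our theorems do not literally cover it. The agreement is evidence that the same mechanism is at work there.

## 5 Conclusion and discussion

Near the change, local linear and N-W fits give the same criterion to first order. The paradox comes from the ends of the sample, where the local linear fit interpolates $d+1$ points lying close to a hyperplane. On a fixed grid, this rare event dominates the risk and destroys strong consistency. On a grid that fills a region, it destroys consistency unless $nh^{2d}\to\infty$.

We have assumed geometric $\beta$-mixing, independent errors and a compactly supported kernel. Polynomial mixing, long memory, Gaussian kernels and fits of higher degree are not treated.

## Appendix: Proofs

We write $\Delta=\Delta_n$. We often use the following consequence of the definition of $\beta$-mixing. If $q$ groups of variables follow one another in time with gaps at least $g$, then their joint law is within $q\beta(g)$ of the product of their laws in total variation.

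The first lemma concerns fits to few points. Put $\xi_l=(1,U_l^\top)^\top$. For $|I|=d+1$, let $\mathcal D_I=\det(\xi_l)_{l\in I}$. For any finite $I$, let $\mu(I)$ be the least eigenvalue of $\sum_{l\in I}K(U_l)\xi_l\xi_l^\top$, and put $\mu_j=\mu(\{1,\dots,j\})$.

For $j\ge d+1$ points in general position, the coefficient vector $\vartheta$ of the weighted affine fit to responses $y_1,\dots,y_j$ satisfies
$$
|\vartheta|\le C\max_l|y_l|\max_{I\subset\{1,\dots,j\}}|\mathcal D_I|^{-1},\qquad
\mu_j|\vartheta|^2\le\sum_{l\le j}K(U_l)y_l^2, \tag{A.1}
$$
where $C$ does not depend on $j$. The first bound follows from Cramer's rule and the identity of Jacobi (1841): $\vartheta$ is the average of the interpolants on the sets $I$, with weights proportional to $\mathcal D_I^2\prod_{l\in I}K(U_l)$. The second holds because a projection does not increase the norm.

Let $R_j$ be the largest absolute intercept over $y\in[-1,1]^j$. Let $Z$ be the intercept of the interpolant of $(U_l,e_l)_{l\le d+1}$.

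**Lemma 1.** *There is $c>0$ such that the following hold.*

*(i) ${\sf P}(|\mathcal D_I|\le s)\le Cs$ and ${\sf P}(R_{d+1}>z)\le C/z$.*

*(ii) For $j\ge d+2$, we have ${\sf P}(\mu_j\le s)\le C_js^{c\lfloor j/(d+1)\rfloor}$ and ${\sf P}(R_j>z)\le C_jz^{-1-c}$.*

*(iii) $z\,{\sf P}(|Z|>z)\to\kappa\in(0,\infty)$ as $z\to\infty$.*

**Proof of Lemma 1.** (i) Let $v$ be the product, over $2\le l\le d$, of the distances from $U_l$ to the affine hull of $U_1,\dots,U_{l-1}$. Each of these hulls has codimension at least two, so successive conditioning gives ${\sf E}v^{-3/2}<\infty$. For $I=\{1,\dots,d+1\}$, we have $|\mathcal D_I|=v\operatorname{dist}(U_{d+1},H)$. Hence
$$
{\sf P}(|\mathcal D_I|\le s\mid U_1,\dots,U_d)\le Cs/v. \tag{A.2}
$$
Take expectations and use (A.1).

(ii) For $|I|=d+1$, we have $\mu(I)\ge c\mathcal D_I^2\min_{l\in I}K(U_l)$. Part (i) and Assumption 3 give ${\sf P}(\mu(I)\le s)\le Cs^c$. The first claim follows because $\mu_j\ge\mu(I)$ for each of $\lfloor j/(d+1)\rfloor$ disjoint sets $I$.

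If $R_j>z$, then (A.1) shows that some $|\mathcal D_I|$ is at most $C/z$, and that every $\mu(I')$ is at most $C_jz^{-2}$. By symmetry and a union bound, take $I=\{1,\dots,d+1\}$ and $I'=\{1,\dots,d,d+2\}$. Integrate out $U_{d+1}$ by (A.2), and apply Hölder's inequality:
$$
{\sf P}(R_j>z)\le\frac{C_j}z{\sf E}\big[v^{-1}1\{\mu(I')\le C_jz^{-2}\}\big]\le\frac{C_j}z\,{\sf P}(\mu(I')\le C_jz^{-2})^{1/3}.
$$
This proves the second claim, after decreasing $c$.

(iii) Let $y_0$ and $y$ be the projections of $0$ and $U_{d+1}$ onto $H$. Let $s$ be the signed distance of $U_{d+1}$ from $H$, positive on the side of the origin. Then
$$
Z=L(y_0)+\operatorname{dist}(0,H)\,\frac{e_{d+1}-L(y)}s .
$$
Condition on everything except $U_{d+1}$. For fixed $y$ and $z>2|L(y_0)|$, the set $\{s:|Z|>z\}$ is an interval around zero of length
$$
\operatorname{dist}(0,H)\,|e_{d+1}-L(y)|\Big(\frac1{z-L(y_0)}+\frac1{z+L(y_0)}\Big).
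$$
Thus $z$ times the conditional probability tends to the random variable whose mean defines $\kappa$.

For all $z>0$, this product is at most $C(|e_{d+1}|+\sup_{y\in H,|y|\le2}|L(y)|)$. Barycentric coordinates in $H$ are ratios of volumes, so this bound is at most $C\max_{l\le d+1}|e_l|/v$, which is integrable. Dominated convergence gives the limit and $\kappa<\infty$. Finally, $\kappa>0$ because $\inf_a{\sf E}|e_{d+1}-a|>0$. ∎

The second lemma handles long stretches of data.

**Lemma 2.** *Consider at most $n^C$ functions $\psi$, each satisfying $|\psi(x,e)|\le C(1+|e|)1\{x\in B_i\}$ for some $i$. There is an event $\Omega_n$, whose complement has negligible probability, on which $\max_{t\le n}|\epsilon_t|\le\ell$ and*
$$
\Big|\sum_{t\in I}\{\psi(X_t,\epsilon_t)-{\sf E}\psi(X_t,\epsilon_t)\}\Big|\le C\big(\ell\sqrt{|I|h^d}+\ell^3\big) \tag{A.3}
$$
*for every $\psi$ and every interval $I\subset[1,n]$.*

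**Proof of Lemma 2.** Truncating the errors at $\ell$ changes probabilities and means negligibly. Split $I$ into residue classes modulo $\lceil\ell\rceil$. In each class, the variables are independent up to the negligible total variation error $n\beta(\lceil\ell\rceil)$. They are bounded by $C\ell$ and have variance at most $Ch^d$.

By Bernstein's inequality, the centred sum over one class is at most $C(\sqrt{|I|h^d}+\ell^2)$ in absolute value, except with probability $2e^{-\ell}$. Add the classes and take a union bound. ∎

From now on, $\Omega_n$ refers to all the functions $\psi$ used below. The $o(1)$ terms on $\Omega_n$ have deterministic bounds that are uniform in $i$ and $t$. We record some consequences.

Put $U_{ti}=(X_t-x_i)/h$ and $\xi_{ti}=(1,U_{ti}^\top)^\top$. The fit at $x_i$ on an interval $I$ has coefficient vector
$$
\vartheta_I=G_I^{-1}\sum_{t\in I}K(U_{ti})\xi_{ti}Y_t,\qquad G_I=\sum_{t\in I}K(U_{ti})\xi_{ti}\xi_{ti}^\top+\rho\operatorname{diag}(0,1,\dots,1).
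$$
For $\rho=\infty$, keep only the first coordinate and omit the penalty.

If $|I|\ge T_n$, the right side of (A.3) is $O(|I|h^d/\ell)$. Let $w_I$ be the fraction of $I$ that lies in $[1,k]$. By continuity and the symmetry of $K$, on $\Omega_n$,
$$
\frac{G_I}{|I|h^df(x_i)}=\operatorname{diag}\Big(1,\int uu^\top K(u)\,du\Big)+o(1),\qquad
\vartheta_I=\big(\varphi_2(x_i)+w_I\delta_i,\,0\big)+o(1). \tag{A.4}
$$
Also, on $\Omega_n$ each window has between $c\ell^4$ and $C\ell^4$ visits in any interval of length $T_n$.

Escapes are rare, so we must remove the dependence with a small *relative* error. Fix $J$. The *record* of a window $B_i$ consists of its first $J$ visit times $\tau_1<\dots<\tau_J$, together with the scaled positions and the errors at those times. Define a reference law ${\sf P}^*$ as follows. The times are the successes of Bernoulli($p_i$) trials, the positions are uniform on $\mathbb B$, and the errors are copies of $\epsilon_1$. All of these are independent, within and between records.

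Put $g=\lceil\ell^5\rceil$. Let $F$ be the event that all recorded times are at most $T_n$ and two of them differ by at most $g$.

**Lemma 3.** *Uniformly over events $E$ determined by the records of one window or of two disjoint windows,*
$$
{\sf P}(E)=(1+o(1)){\sf P}^*(E)+O({\sf P}^*(E\cap F))+O(n^{-\infty}).
$$

**Proof of Lemma 3.** We treat two windows $B_i$ and $B_{i'}$; the argument for one is the same. Put $B=B_i\cup B_{i'}$ and $p=p_i+p_{i'}$.

*Step 1: avoidance probabilities.* Take measurable sets $C_s\subset B$. Put $a_s={\sf P}(X_1\in C_s)$ and $q_t={\sf P}(X_s\notin C_s,\ 1\le s\le t)$, with $q_t=1$ for $t\le0$. Mixing and the bound on two-point densities give
$$
a_tq_{t-g}-Cgp^2q_{t-2g}-Cg\beta(g)\le q_{t-1}-q_t\le a_tq_{t-g}+\beta(g).
$$
Let $t\le T_n$, and suppose that $q_s\ge(1-2p)q_{s-1}$ for all $s<t$. Then $q_{t-2g}\le(1+Cgp)q_{t-1}$. Also $q_{t-1}\ge e^{-C\ell^4}$, so $\beta(g)\le p^2q_{t-1}$ for large $n$. Consequently,
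$$q_t/q_{t-1}=1-a_t+O(gp^2)\ge1-2p,$$
which continues the induction. Since $T_ngp^2\to0$,
$$
q_{T_n}=(1+o(1))\exp\Big(-\sum_{s\le T_n}a_s\Big). \tag{A.5}
$$

*Step 2: prescribed visits.* Fix distinct times $t_1<\dots<t_J$ and $t'_1<\dots<t'_J$ in $[1,T_n]$. Let $\mathbf X$ be the vector of regressors at these times, and take a measurable set $\mathcal A\subset B_i^J\times B_{i'}^J$ with Lebesgue measure $|\mathcal A|$.

The event that these are the recorded times and $\mathbf X\in\mathcal A$ has the form
$$\{\mathbf X\in\mathcal A,\ X_s\notin C_s\text{ for all }s\le T_n\}.$$
Here $C_s$ is empty at the prescribed times. At other times, it is the union of $B_i$ (if $s<t_J$) and $B_{i'}$ (if $s<t_J'$). Put $\Pi=\exp(-p_it_J-p_{i'}t'_J)$.

Delete the avoidance constraints within distance $g$ of a prescribed time. The prescribed times and the remaining times form at most $4J+1$ alternating groups, with gaps at least $g$. By mixing and (A.5), the enlarged event has probability
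$$(1+o(1))\,\Pi\,{\sf P}(\mathbf X\in\mathcal A)+O(\beta(g)).$$
To bound the effect of the deletion, take a union bound over the $O(g)$ deleted indices $s$. For each, impose $X_s\in B$ and keep only the avoidance constraints farther than $2g$ from the prescribed times. The same factorization and the density bound show that the effect is at most $Cgh^d|\mathcal A|\Pi+Cg\beta(g)$.

We always have ${\sf P}(\mathbf X\in\mathcal A)\le C|\mathcal A|$. If the prescribed times are more than $g$ apart, then ${\sf P}(\mathbf X\in\mathcal A)=\int_{\mathcal A}f^{\otimes2J}+O(\beta(g))$. Under ${\sf P}^*$, the event has probability $(1+o(1))\Pi\int_{\mathcal A}f^{\otimes2J}\asymp\Pi|\mathcal A|$, because $f$ is uniformly continuous and positive.

Now integrate over the errors, which are independent of the regressors, and sum over at most $T_n^{2J}$ choices of times. Coincident times are impossible under ${\sf P}$ and belong to $F$ under ${\sf P}^*$. Recorded times above $T_n$ have negligible probability under both laws. ∎

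We can now find the tail of the largest weighted fit near an end. Suppose that $\Delta\le T_n$. For $\gamma\in\{1/2,1\}$ and $\mathcal T=\{\Delta,\dots,T_n\}$, put
$$
M_i^-=\max_{t\in\mathcal T}\Big(\frac tn\Big)^\gamma|\widehat\varphi^0_{1,t}(x_i)|,\quad
M_i^+=\max_{t\in\mathcal T}\Big(\frac tn\Big)^\gamma|\widehat\varphi^0_{n-t+1,n}(x_i)|,\quad
\lambda_i=\frac{\kappa\Psi_\gamma(p_i\Delta)}{(np_i)^\gamma}.
$$

**Lemma 4.** *Fix $A$ and a sign. Uniformly in $u\ge N^{-1/4}$ and in disjoint windows $B_i,B_{i'}$,*
$$
{\sf P}(M_i^\pm>u)=(1+o(1))\frac{\lambda_i}u+O(n^{-A}),\qquad
{\sf P}(M_i^\pm>u,\ M_{i'}^\pm>u)\le(1+o(1))\frac{\lambda_i\lambda_{i'}}{u^2}+O(n^{-A}).
$$
*If $\Delta\asymp h^{-d}$, the same statements hold for $\mathcal T=\{\Delta\}$, with other numbers $\lambda_i\asymp N^{-\gamma}$.*

**Proof of Lemma 4.** The assumptions are invariant under time reversal, so we treat $M=M_i^-$ and drop the index $i$. In Steps 2 and 3, we allow $u\ge N^{-1/3}$. Then $z=uN^\gamma\ge N^{1/6}$. Since $\Psi_\gamma(a)\ge ce^{-a}$,
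$$
\lambda/u\ge ce^{-p\Delta}/z. \tag{A.6}
$$

*Step 1: reduction to the record.* Take $J\ge d+2$. Define $Z$, $R_j$ and $\mu_J$ from the record, as before Lemma 1. Let $\tau^*$ be the largest element of $\mathcal T\cap[\tau_{d+1},\tau_{d+2})$, or zero if there is none. Let $\varpi_n\to0$ bound the oscillation of $\varphi_1$ on every window. Put
$$
Q=(\tau^*/n)^\gamma|Z|,\qquad
Q'=\varpi_n(\tau^*/n)^\gamma R_{d+1}+\frac{\ell^8}{N^\gamma}\Big(1+1\{\tau_J>\Delta\}\sum_{j=d+2}^JR_j+\mu_J^{-1/2}\Big).
$$
We claim that $|M-Q|\le Q'$ almost surely on $\Omega_n$, for large $n$. Let $j$ be the number of visits up to $t\in\mathcal T$.

- If $j\le d$, the fit is zero.
- If $j=d+1$, it differs from $Z$ by at most $C+\varpi_nR_{d+1}$.
- If $d+2\le j<J$, then $\tau_J>\Delta$, and the fit is at most $C\ell R_j$ in absolute value.
- If $j\ge J$, it is at most $C\ell^3\mu_J^{-1/2}$ in absolute value, by (A.1) and $j\le C\ell^4$.

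Since $(t/n)^\gamma\le\ell^4N^{-\gamma}$, the claim follows.

*Step 2: the main term.* Under ${\sf P}^*$, the variables $\tau^*$ and $Z$ are independent, and $u(n/\tau^*)^\gamma\ge z/\ell^4\to\infty$. Lemma 1(iii) gives
$${\sf P}^*(Q>u)=(1+o(1))\,\kappa\,{\sf E}^*(\tau^*/n)^\gamma/u.$$
We have $\tau^*=\tau_{d+2}-1$ if $\Delta<\tau_{d+2}\le T_n$, and $\tau^*=0$ if $\tau_{d+2}\le\Delta$. Up to negligible terms,
$$
{\sf E}^*(p\tau^*)^\gamma=\sum_{\Delta<t\le T_n}\{p(t-1)\}^\gamma\binom{t-1}{d+1}p^{d+2}(1-p)^{t-d-2}=(1+o(1))\Psi_\gamma(p\Delta).
$$
Indeed, for $p^{-1/2}\le t\le T_n$, each summand is uniformly $1+o(1)$ times the integral of $s^{d+1+\gamma}e^{-s}/(d+1)!$ over $[p(t-1),pt]$. Smaller values of $t$ contribute $o(1)$, and they occur only when $p\Delta<1$. Hence ${\sf P}^*(Q>u)=(1+o(1))\lambda/u+O(n^{-\infty})$.

On $\{Q>u\}$, we have $|Z|>z/\ell^4$ and $\tau_J>\Delta$. The event $F$ allows $O(gT_n^{J-1})$ choices of times. Each choice with $\tau_J>\Delta$ has probability at most $Cp^Je^{-p\Delta}$. By (A.6),
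$${\sf P}^*(\{Q>u\}\cap F)\le\ell^Ch^de^{-p\Delta}/z=o(\lambda/u).$$
For two records there are $O(gT_n^{2J-1})$ choices, and the corresponding bound is $o(\lambda_i\lambda_{i'}/u^2)$. By Lemma 3, both assertions of the lemma hold with $Q$ in place of $M$.

*Step 3: the remainder.* We have ${\sf P}^*(\tau_J>\Delta)\le\ell^Ce^{-p\Delta}$. Lemma 1 and the independence of times and positions give
$$
{\sf P}^*(Q'>u)\le C\varpi_n\frac\lambda u+\ell^Ce^{-p\Delta}z^{-1-c}+C_J\Big(\frac{\ell^{16}}{z^2}\Big)^{c\lfloor J/(d+1)\rfloor}+O(n^{-\infty}).
$$
For $J=J(A)$ large enough, this is $o(\lambda/u)+O(n^{-A})$, by (A.6).

Fix $\eta\in(0,1)$. On $\Omega_n$,
$$\{Q>(1+\eta)u\}\setminus\{Q'>\eta u\}\subset\{M>u\}\subset\{Q>(1-\eta)u\}\cup\{Q'>\eta u\}.$$
Lemma 3 gives ${\sf P}\le C{\sf P}^*+O(n^{-\infty})$, and the records are independent under ${\sf P}^*$. Thus, for one or two windows, every term involving $Q'$ is of smaller order than the main term, up to $O(n^{-A})$. Letting $\eta\downarrow0$ proves both assertions.

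For $\mathcal T=\{\Delta\}$, only the computation of ${\sf E}^*(\tau^*)^\gamma$ changes. It gives
$$\lambda=\kappa(\Delta/n)^\gamma\,{\sf P}(\mathrm{Bin}(\Delta,p)=d+1)\asymp N^{-\gamma},$$
so (A.6) still holds. ∎

Near the change, an absolute error is enough. The next proof is the blocking argument of extreme value theory (Leadbetter, Lindgren and Rootzén 1983).

**Lemma 5.** *Let the grid be fixed. Put $O_t=(X_t,\epsilon_t)$ if $X_t\in\bigcup_iB_i$, and $O_t=*$ otherwise. The law of $(O_t)_{|t-k|\le T_n}$ is within $O(n^{-c})$, in total variation, of the i.i.d. law with the same marginal.*

**Proof of Lemma 5.** Use blocks of length $b=\lceil h^{-d/2}\rceil$, separated by gaps of length $\lceil\ell\rceil$. Under either law, the probability of a visit in some gap is $O(\ell^5/b)$. The blocks are independent up to a negligible error.

In one block, the expected number of pairs of visits is $O(b^2h^{2d})$ under either law. Since the one-time marginals agree, the two laws restricted to "exactly one visit" differ by $O(b^2h^{2d})$. So do the probabilities of no visit. Summing over $O(T_n/b)$ blocks gives a total error $O(\ell^5h^{d/2})$. ∎

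**Proof of Theorem 1.** Work on $\Omega_n$ and put $s=t/n$. By (A.4), for every $\rho$ and uniformly in $T_n<t<n-T_n$,
$$
\frac{W_\rho(t)}{S_n}=\min\Big\{\frac{s(1-\theta)}{\theta(1-s)},\frac{\theta(1-s)}{s(1-\theta)}\Big\}+o(1),\qquad
\frac{W_\rho^{\sup}(t)}{S_n^{\sup}}=\min\Big\{\frac s\theta,\frac{1-s}{1-\theta}\Big\}+o(1). \tag{A.7}
$$
Each limit has the maximum value one, attained only at $s=\theta$. This proves (ii).

For $t\le T_n$, the fit on $(t,n]$ is bounded, by (A.4). The triangle inequality gives
$$
\sqrt{W_\rho(t)}=(1+o(1))\Big(\frac tn\sum_i\widehat\varphi^\rho_{1,t}(x_i)^2\Big)^{1/2}+o(\sqrt{S_n}),\qquad
W^{\sup}_\rho(t)=(1+o(1))\frac tn\max_i|\widehat\varphi^\rho_{1,t}(x_i)|+o(1). \tag{A.8}
$$
The analogous formulas hold at the right end.

Let $0<\rho<\infty$ and $t\le T_n$. Comparing the minimizer $(a,b)$ with $(0,0)$ gives $\rho|b|^2\le\sum_{j\le t}K(U_{ji})Y_j^2\le C\ell^6$. The intercept is a weighted mean of the numbers $Y_j-b^\top U_{ji}$, so $|a|\le C\ell^3$. The same bound holds for $\rho=\infty$. By (A.8), the criteria are $o(S_n)$ and $o(1)$ at both ends. Together with (A.7) and the Borel–Cantelli lemma, this proves (i). ∎

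**Proof of Theorem 2.** If $\Delta>T_n$, escapes are impossible and $\pi_n$ is negligible. So assume that $\Delta\le T_n$, and take $\gamma=1/2$. Then $\pi_n=\sum_i\lambda_i/\sqrt{S_n}$. Since $m\le n^C$, the errors in Lemma 4 remain $O(n^{-A})$ after summation, with $A$ arbitrary.

For fixed $x>0$, let $\nu(x)$ count the indices $i$ with $M_i^->x\sqrt{S_n}$. Lemma 4 gives
$$
{\sf E}\nu(x)=(1+o(1))\frac{\pi_n}x+O(n^{-A}),\qquad
{\sf E}\,\nu(x)(\nu(x)-1)\le(1+o(1))\frac{\pi_n^2}{x^2}+O(n^{-A}). \tag{A.9}
$$

(i) Fix $\eta\in(0,1/4)$, and let $E^\pm=\{\sum_i(M_i^\pm)^2>(1-\eta)S_n\}$. By (A.7) and (A.8), on $\Omega_n$ a left escape implies $E^-$ and a right escape implies $E^+$.

The indices with $M_i^-\le N^{-1/4}$ contribute at most $mN^{-1/2}\le\eta S_n$ to the sum. Hence $E^-$ implies one of the following:
$$
\nu(\sqrt{1-3\eta})\ge1,\qquad \nu(\eta^2)\ge2,\qquad
\sum_i(M_i^-)^21\{N^{-1/4}<M_i^-\le\eta^2\sqrt{S_n}\}>\eta S_n .
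$$
Integrating the tail in Lemma 4 shows that the last sum has mean at most $3\eta^2S_n\pi_n+O(n^{-A})$. By (A.9) and Markov's inequality,
$$
{\sf P}(E^-)\le\{(1-3\eta)^{-1/2}+3\eta+o(1)\}\pi_n+O(n^{-A}).
$$
The same bound holds for $E^+$.

Conversely, on $\Omega_n$ a left escape occurs if $\nu(1+\eta)\ge1$ and $E^+$ fails. By (A.9) and Bonferroni's inequality,
$${\sf P}(\nu(1+\eta)\ge1)=(1+o(1))\frac{\pi_n}{1+\eta}+O(n^{-A}).$$
The two ends are at least $n-2T_n$ apart. By mixing, ${\sf P}(\nu(1+\eta)\ge1,\,E^+)=O(\pi_n^2)+O(n^{-A})$. Let $\eta\downarrow0$. The right end is treated in the same way.

(ii) On $\Omega_n$, the event $\nu(2)\ge1$ forces an escape. If $\pi_n$ is bounded away from zero, then (A.9) gives
$$
{\sf P}(\nu(2)\ge1)\ge\frac{({\sf E}\nu(2))^2}{{\sf E}\nu(2)^2}\ge(1+o(1))\frac{{\sf E}\nu(2)}{1+{\sf E}\nu(2)}. \tag{A.10}
$$
This tends to one when $\pi_n\to\infty$.

(iii) Sufficiency follows from (i) and Theorem 1(ii). For necessity, apply (A.10) along a subsequence on which $\pi_n\ge c$.

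For $\widehat k_0^{\sup}$, take $\gamma=1$ and replace $\sqrt{S_n}$ by $S_n^{\sup}$ in the definition of $\nu$. Put $E^\pm=\{\max_iM_i^\pm>(1-\eta)S_n^{\sup}\}$. Now (A.9) bounds ${\sf P}(E^\pm)$ directly, and the rest of the proof is unchanged. ∎

**Proof of Theorem 3.** For any $\rho\in[0,\infty]$, let $\widetilde k_\rho$ be the smallest maximizer of $W_\rho$ among the admissible times in $(T_n,n-T_n)$. It equals $\widehat k_\rho$ unless there is an escape. By (A.7), on $\Omega_n$ we have $|\widetilde k_\rho-k|\le\eta_nn$ for some deterministic $\eta_n\to0$.

*Step 1: expansion near the change.* Let $|t-k|\le\eta_nn$; we may assume that $\eta_nn\geq T_n$. Let $\mathcal I_t$ be $(t,k]$ if $t\le k$, and $(k,t]$ otherwise. Put
$$
\mathcal L_n(t)=(1-2\theta)h^d(t-k)\sum_i\delta_i^2+\sum_{s\in\mathcal I_t}\sum_i\zeta^\pm(i,U_{si},\epsilon_s),
$$
$$
\mathcal H_n(t)=h^d|t-k|+\sum_{s\in\mathcal I_t}\sum_i(1+|\epsilon_s|)1\{X_s\in B_i\},
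$$
where the sign in $\zeta^\pm$ is that of $t-k$.

If $I'$ is obtained from $I$ by adding or deleting $\mathcal I_t$, the normal equations give
$$
\vartheta_{I'}-\vartheta_I=\pm G_{I'}^{-1}\sum_{s\in\mathcal I_t}K(U_{si})\xi_{si}(Y_s-\xi_{si}^\top\vartheta_I),
$$
with the plus sign for addition. Apply this with $I=[1,k]$ and with $I=(k,n]$, and use (A.4). On $\Omega_n$,
$$
\theta(1-\theta)Nf(x_i)\{D_i(t)-D_i(k)\}=o(1)\mathcal H_n(t)+\sum_{s\in\mathcal I_t}K(U_{si})\times
\begin{cases}-(\epsilon_s+\theta\delta_i),&t\le k,\\ \epsilon_s-(1-\theta)\delta_i,&t>k.\end{cases}
$$
Also $D_i(t)=\delta_i+o(1)$, and the CUSUM weight changes by $(1-2\theta+o(1))(t-k)/n$ between $k$ and $t$. Therefore
$$
N\{W_\rho(t)-W_\rho(k)\}=\mathcal L_n(t)+o(1)\mathcal H_n(t). \tag{A.11}
$$
The leading term does not depend on $\rho$.

*Step 2: moments.* On both sides of $k$, direct integration gives
$${\sf E}\mathcal L_n(t)=-(1+o(1))h^d|t-k|\sum_i\delta_i^2.$$
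Choose a fixed $\eta>0$ so small that $\mathcal L_n(t)+\eta\mathcal H_n(t)$ has mean at most $-ch^d|t-k|$. On $\Omega_n$, this process is nonnegative at $\widetilde k_\rho$ by (A.11). It is negative for $|t-k|\ge T_n$ by (A.3). Hence $|\widetilde k_\rho-k|<T_n$ on $\Omega_n$.

Under the i.i.d. law of Lemma 5, the process is a random walk on each side of $k$. For small fixed $a>0$, its increments $\chi$ satisfy ${\sf E}\chi\le-ch^d$ and ${\sf E}\chi^2e^{a|\chi|}\le Ch^d$. After decreasing $a$, we get ${\sf E}e^{a\chi}\le e^{-c'h^d}$. The maximal inequality for nonnegative supermartingales and Lemma 5 give
$$
{\sf P}(h^d|\widetilde k_\rho-k|\ge x)\le2e^{-c'x}+Cn^{-c},\qquad0\le x\le\ell^4 .
$$
For larger $x$, the probability is negligible, and $|\widetilde k_\rho-k|\le n$ always. Thus all moments of $h^d|\widetilde k_\rho-k|$ are bounded.

*Step 3: proof of (i).* Let $\theta<1/2$. The process $\mathcal L$ tends to $-\infty$ in both directions by the law of large numbers, and it increases strictly between Poisson times. Its supremum is therefore one of the left limits $\mathcal L(s_j-)$. These are almost surely distinct, because the slope is nonzero and the spacings have densities and are independent of the marks. So $V$ is well defined and nonzero.

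If $t+1$ is not a visit to any window, then $D_i(t+1)=D_i(t)$ for all $i$. Near $k$, the CUSUM weight is strictly increasing and $\sum_iD_i(t)^2>0$. Hence $\widetilde k_\rho+1$ is a visit on $\Omega_n$, for each $\rho$.

By Lemma 5, the marked visits $(h^d(s-k),i,U_{si},\epsilon_s)$ converge in distribution to the Poisson process on every bounded time interval. Fix such an interval $[-x,x]$. By (A.11), the finitely many values $N\{W_\rho(s-1)-W_\rho(k)\}$ at its visits $s$ converge to the numbers $\mathcal L(s_j-)$. The convergence is joint for any two values of $\rho$, with the same limits.

These limits are distinct. So, with probability tending to one, the two criteria select the same visit in this interval. By Step 2, we may let $x\to\infty$. This gives ${\sf P}(\widetilde k_0=\widetilde k_\rho)\to1$, and $h^d(\widetilde k_\rho-k)\to V$ in distribution.

For $\theta>1/2$, the weight is decreasing near $k$, so $\widetilde k_\rho$ is itself a visit. The same argument applies with $\mathcal L(s_j)$. Finally, $\pi_n=O(N^{-1/2})$ on a fixed grid, so escapes have probability tending to zero. This proves (i).

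*Step 4: proof of (ii).* For $\rho>0$, escapes have negligible probability. For $\rho=0$, Step 2 and the Cauchy–Schwarz inequality give ${\sf E}[|\widetilde k_0-k|^r;\text{ escape}]=o(h^{-dr})$.

On a left escape, $\widehat k_0-k=-(\theta+o(1))n$. On a right escape, $\widehat k_0-k=(1-\theta+o(1))n$. Theorem 2(i), with $A>\max(r,1)$, gives the stated expansions. For $\theta\ne1/2$, Steps 2 and 3 give $h^{dr}{\sf E}|\widetilde k_\rho-k|^r\to{\sf E}|V|^r\in(0,\infty)$.

*Step 5: proof of (iii).* The function $\Psi_{1/2}$ is decreasing, and $\Psi_{1/2}(a)\asymp(1+a)^{d+3/2}e^{-a}$. Since $m$ is fixed,
$$h^{dr}n^r\pi_n\asymp N^{r-1/2}\,\Psi_{1/2}\big(\Delta\min_ip_i\big).$$
For fixed $x$ and large $n$, take $a=(r-\frac12)\log N+(d+\frac32)\log\log N+x$. Then $N^{r-1/2}\Psi_{1/2}(a)\asymp e^{-x}$, with constants independent of $x$.

By monotonicity, $h^{dr}n^r\pi_n$ is bounded exactly when (3.2) is bounded below. It tends to zero exactly when (3.2) tends to $+\infty$. Now apply (ii).

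*Step 6: proof of (iv).* Convergence in probability follows from Theorem 2. Put $n_j=\lfloor j^{2/(1-\omega d)}\rfloor$, so that $N\asymp j^2$ at sample size $n_j$. Let $E_j$ be the event $M_1^+>2\sqrt{S_n}$ at this sample size, with $\gamma=1/2$. Lemma 4 gives ${\sf P}(E_j)\asymp1/j$ for large $j$.

The event $E_j$ depends only on times in $(n_j-T_{n_j},n_j]$. We have $n_j-n_{j-1}\asymp n_j/j\ge cj$ and $T_{n_j}=o(n_j/j)$. By mixing,
$$\sum_{i<j}|{\sf Cov}(1_{E_i},1_{E_j})|\le C+C\sum_j je^{-cj}<\infty.$$
The partial sums of the $1_{E_j}$ thus have diverging means, and variances at most their means plus a constant. By Chebyshev's inequality and monotonicity, they diverge almost surely. Almost surely, $\Omega_n$ holds for all large $n$, and $E_j\cap\Omega_{n_j}$ forces an escape. ∎

**Proof of Theorem 4.** Note that $m\asymp b_n^{-d}$ and $S_n\asymp m$. Also, $nh^{2d}\to\infty$ exactly when $\omega d<1/2$.

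*Sufficiency.* Choose $\alpha$ with $\omega d<\alpha<1/2$. For $I\subset[1,T_n]$ with $|I|=d+1$, let $\mathcal D_I$ be the determinant of the vectors $(1,X_s^\top/h)$, $s\in I$. Centring at a grid point does not change it. Let $\Xi=\sum_I\mathcal D_I^{-2}$, where the sum is over those $I$ whose points lie in a common window.

Each such $I$ lies in at most $Cmh^d$ windows. By (A.1), on $\Omega_n$,
$$
\max_{t\le T_n}\frac tn\sum_i\widehat\varphi^0_{1,t}(x_i)^2\le C\frac{T_n}n\,\ell^2mh^d\,\Xi\le\frac{Cm\ell^6\,\Xi}n .
$$
There are $O(h^{-d})$ balls of radius $2h$ such that every window lies in one of them. By the density bound and Lemma 1(i), and since $2\alpha<1$,
$$
{\sf E}\,\Xi^\alpha\le{\sf E}\sum_I|\mathcal D_I|^{-2\alpha}\le Ch^{-d}(T_nh^d)^{d+1}\le\ell^Ch^{-d}.
$$
Thus $\ell^6\Xi/n=O_{\sf P}(\ell^Cn^{\omega d/\alpha-1})=o_{\sf P}(1)$. By (A.8), the criterion is uniformly $o_{\sf P}(S_n)$ at the left end, and likewise at the right end. Consistency follows from (A.7).

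*Necessity.* Let $\omega d\ge1/2$. Put $t_0=\max(\Delta,\lceil h^{-d}\rceil)$ and $q=\lceil2h/b_n\rceil$. Split the lattice into its $q^d$ residue classes modulo $q$. Each class has disjoint windows, and the number of its points has order $h^{-d}$. Also $S_n\le C_0q^dh^{-d}$ for a constant $C_0$.

Fix $R\ge1$. In a given class, let $\nu$ count the points with
$$\sqrt{t_0/n}\,|\widehat\varphi^0_{1,t_0}(x_i)|>Rh^{-d/2}.$$
Lemma 4, applied with $\mathcal T=\{t_0\}$, gives uniformly over the classes
$${\sf E}\nu\asymp\frac{h^{-d}N^{-1/2}}{Rh^{-d/2}}=\frac1{R\sqrt{nh^{2d}}}.$$
The second moment bound (A.10) applies to $\nu$. For large $n$, it gives ${\sf P}(\nu\ge1)\ge2c_0/R$, where $c_0>0$ does not depend on $R$.

Let $\Phi\in[0,1]$ be the fraction of classes with $\nu\ge1$. Then ${\sf E}\Phi\ge2c_0/R$, so ${\sf P}(\Phi\ge c_0/R)\ge c_0/R$. On this event,
$$
\frac{t_0}n\sum_i\widehat\varphi^0_{1,t_0}(x_i)^2\ge\Phi\,q^dR^2h^{-d}\ge\frac{c_0R}{C_0}S_n .
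$$
Take $R\geq4C_0/c_0$. By (A.7) and (A.8), this forces an escape on $\Omega_n$. The escape probability is therefore bounded away from zero, and $\widehat k_0/n$ is inconsistent.

If $nh^{2d}\to0$, then ${\sf E}\nu\to\infty$ uniformly over the classes. Hence ${\sf E}\Phi\to1$ by (A.10), and the escape probability tends to one. ∎
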